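\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\PP}{\mathop{\mathbb{P}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\mel}[3]{\langle #1|#2|#3\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vol}{Vol}
\allowdisplaybreaks

\title{Extensive superadditivity of Pauli channels via an uncertainty relation beyond the Lov\'asz theta function}
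\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We answer a question of Hayden \& Penington \cite{HP} by showing that additivity of the Holevo information can fail by an amount \emph{linear} in the total number of input and output qubits, and that it does so for Pauli channels. We also give polynomial-size $n$-qubit channels with Holevo information $2^{-\Omega(n)}$ and classical capacity $\Omega(n)$. Both results rest on an uncertainty relation for products of random Pauli operators that is exponentially stronger than the Lov\'asz theta bound. Its proof uses the polynomial Freiman--Ruzsa theorem.
\end{abstract}

\section{Introduction}
We ask how much entanglement between the uses of a quantum channel $\cN$ can help in sending classical information. Product codewords achieve the Holevo information $\chi(\cN)$, while the capacity is $C(\cN)=\lim_t\chi(\cN^{\otimes t})/t$ \cite{Hol,SW}. Hastings \cite{Has} proved that $\chi$ is not additive, by way of the equivalent statement for the minimum output entropy \cite{Shor}. His gap was tiny, and \cite{BCN} raised it to almost one bit. Hayden \& Penington then asked whether the gap can be \emph{extensive}, meaning $\Omega(n)$ for channels whose inputs and outputs both have $O(n)$ qubits (Possibility 1 and Eq.~(11) of \cite{HP}). They argued that a negative answer would force large black holes in AdS/CFT to have an almost complete basis of atypically disentangled microstates. For R\'enyi entropies of order $p>1$, extensive gaps have long been known \cite{HW}. For the von Neumann entropy, unbounded gaps were obtained only recently, by Wang \cite{Wang} following Collins \& Youn \cite{CY}, and explicit examples were given in \cite{SG}. In those examples the input is much larger than the gap. To our knowledge, the best gap in the literature for $n$ input qubits is of order $\sqrt n$ \cite{Wang}.\\

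\noindent We show that extensive violations exist, and that random Pauli errors are enough to produce them. Writing $H_p^{\min}$ for the minimum output R\'enyi entropy, our main result is:

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that for every sufficiently large $n$ there is an $n$-qubit Pauli channel $\cN$ with
\begin{equation}
\chi(\cN\otimes\cN)\ge 2\chi(\cN)+cn,
\end{equation}
and $H_p^{\min}(\cN\otimes\cN)\le 2H_p^{\min}(\cN)-cn$ for all $p\in[0,2]$. The channel is specified by $O(n)$ Pauli operators, and a uniformly random choice of these works with probability at least $1-2^{-n/2}$.
\end{theorem}

\noindent The entangled input is just $n$ Bell pairs. If we allow more general channels, the same construction makes product codewords almost useless:

\begin{theorem}\label{thm:sep}
There is a constant $c>0$ such that for every sufficiently large $n$ there is a channel $\cM$ with at most $n$ input and $n$ output qubits, implemented by a circuit of size $\mathrm{poly}(n)$, for which
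\begin{equation}
\chi(\cM)\le 2^{-cn}\qquad\text{and}\qquad C(\cM)\ge\tfrac12\chi(\cM\otimes\cM)\ge cn.
\end{equation}
\end{theorem}

\noindent Linear scaling is optimal, since $n$ qubits carry at most $n$ bits. The constant $c$ that we obtain is extremely small, and we do not know a deterministic construction.

The output purity of a Pauli channel is a weighted sum of squared Pauli expectation values, so the task is to prove an uncertainty relation. Our starting point is the work of Bao, van Dordrecht \& Helsen \cite{BDH} on stabilizer testing. It uses two tools: a bound on such sums by the Lov\'asz theta function (see also \cite{GHG,HO}), and the polynomial Freiman--Ruzsa (PFR) theorem \cite{GGMT}. For our sets of operators the theta function is about the square root of the size of the set, which is too large by an exponential factor. We therefore apply the theta bound to a constant power of the associated Hamiltonian, and we use PFR to show that the commutation signs in this power cancel.\\

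\noindent\textbf{Remark:} Several ideas below come from earlier work. Commutation relations were used to lower the rank of a two-copy output, and this rank was compared with the one-copy purity, in \cite{ZZCW}. Haagerup's inequality \cite{Haa} drives the constructions of \cite{CY,Wang,SG}, and our Proposition~\ref{prop:haagerup} is an analogue of it. That random commutation signs imitate freeness goes back to Speicher \cite{Spe}. Passing a square-root barrier by first taking sums is in the spirit of Bourgain \cite{Bou}, and the route from PFR to two-source extraction is due to Ben-Sasson \& Zewi \cite{BZ}. The notion of spreadness is borrowed from work on sunflowers \cite{ALWZ}.

\section{Preliminaries}
We collect here what we need about Pauli channels, the theta bound and additive combinatorics.

\subsection{Weyl operators and Pauli channels}
\noindent\textbf{Notation:} Logarithms are to base $2$. We write $\|\cdot\|$ for the operator norm, and $\|\cdot\|_1,\|\cdot\|_2$ for the entrywise $\ell_1$ and $\ell_2$ norms of a vector or matrix. Subsets of $[m]$ are identified with vectors in $\F_2^m$, so $S+T$ is the symmetric difference. We put $\Vol(m,d)=\sum_{i\le d}\binom mi$, and we often use that $\Vol(m,d)\le(em/d)^d$ for $0<d\le m$.\\

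\noindent\textbf{Weyl operators:} For $x=(x_1,x_2)\in\F_2^{2n}$, let $W_x$ be the Hermitian Pauli string proportional to $X^{x_1}Z^{x_2}$. Then $W_x^2=I$, the product $W_xW_y$ equals $W_{x+y}$ up to a phase, and
\begin{equation}
W_xW_y=(-1)^{[x,y]}W_yW_x,\qquad [x,y]=x_1\cdot y_2+x_2\cdot y_1 .
\end{equation}
The complement $V^\perp$ of a subspace is taken with respect to this form, so $\dim V+\dim V^\perp=2n$.\\

\noindent\textbf{Entropies:} The R\'enyi entropy $H_p(\rho)=\frac1{1-p}\log\Tr\rho^p$ is non-increasing in $p$. Here $H_0$ is the logarithm of the rank and $H=H_1$ is the von Neumann entropy. For a channel $\cN$ we set $H_p^{\min}(\cN)=\min_\rho H_p(\cN(\rho))$ and
\begin{equation}
\chi(\cN)=\max_{\{p_i,\rho_i\}}\ H\Big(\sum_ip_i\cN(\rho_i)\Big)-\sum_ip_iH(\cN(\rho_i)).
\end{equation}
A \emph{Pauli channel} has the form $\cN(\rho)=\E_{x\sim\nu}W_x\rho W_x$ for a distribution $\nu$ on $\F_2^{2n}$. The next two facts are standard.

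\begin{fact}\label{fact:chi}
An $n$-qubit Pauli channel satisfies $\chi(\cN)=n-H^{\min}(\cN)$.
\end{fact}
The upper bound is immediate. It is attained by conjugating an optimal input by a uniformly random Weyl operator.

\begin{fact}\label{fact:bell}
Let $\Phi$ be the state of $n$ Bell pairs. The spectrum of $(\cN\otimes\cN)(\Phi)$ is the distribution of $x+y$ for independent $x,y\sim\nu$.
\end{fact}
Indeed, $(W_x\otimes W_y)\ket\Phi$ is proportional to $(W_{x+y}\otimes I)\ket\Phi$, and the vectors $(W_z\otimes I)\ket\Phi$ are orthonormal.

\subsection{The Lov\'asz theta bound}
The uncertainty relation of \cite{BDH,GHG,HO} bounds $\sum_i\mel{\psi}{W_{x_i}}{\psi}^2$ by the theta function of the anti-commutation graph. We use it in the following spectral form.

\begin{fact}\label{fact:theta}
Let $x_1,\dots,x_M\in\F_2^{2n}$, not necessarily distinct, and let $E$ be the matrix with entries $E_{ij}=(-1)^{[x_i,x_j]}$. For every $a\in\mathbb C^M$,
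\begin{equation}
\Big\|\sum_ia_iW_{x_i}\Big\|^2\le 2\,\|E\|\,\|a\|_2^2 .
\end{equation}
\end{fact}
\begin{proof}
First let $a$ be real, and let $\ket\psi$ be a unit vector. The matrix $\rho_{ij}=a_ia_j\,\mathrm{Re}\mel{\psi}{W_{x_i}W_{x_j}}{\psi}$ is positive semidefinite, has trace $\|a\|_2^2$, and vanishes wherever $E_{ij}=-1$. Hence
\begin{equation}
\Big\|\sum_ia_iW_{x_i}\ket\psi\Big\|_2^2=\sum_{i,j}\rho_{ij}=\Tr(\rho E)\le\|E\|\,\|a\|_2^2.
\end{equation}
Splitting a complex $a$ into its real and imaginary parts costs the factor $2$.
\end{proof}

\subsection{Approximate duality}
PFR enters only through the statement below. It was derived from what was then the PFR conjecture in \cite{BZ,BLZ} (see Lemma 2.1 in the arXiv version of \cite{BLZ}), and it is unconditional by \cite{GGMT}.

\begin{theorem}[Approximate duality]\label{thm:ad}
For every $\delta>0$ there is $\gamma>0$ such that the following holds for all sufficiently large $n$. Suppose that non-empty sets $A,B\subseteq\F_2^{2n}$ satisfy
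\begin{equation}
\Big|\E_{a\in A,\,b\in B}(-1)^{[a,b]}\Big|\ge2^{-\gamma n}.
\end{equation}
Then there is a subspace $V$ such that some coset of $V$ contains at least $2^{-\delta n}|A|$ points of $A$, and some coset of $V^\perp$ contains at least $2^{-\delta n}|B|$ points of $B$.
\end{theorem}
Appendix~\ref{app:ad} contains a short derivation of this exact form.

\section{An uncertainty relation beyond the theta function}
Given \emph{generators} $v_1,\dots,v_m\in\F_2^{2n}$, write $v_S=\sum_{i\in S}v_i$ for $S\subseteq[m]$. This section bounds the quantities
\begin{equation}
\beta_l=\max_{\phi,\psi}\sum_{|S|=l}\big|\mel{\phi}{W_{v_S}}{\psi}\big|^2,
\end{equation}
where the maximum is over pairs of unit vectors.

\begin{theorem}[Uncertainty relation for products]\label{thm:ur}
For every $\eps\in(0,1)$ there are an integer $r\ge16$ and a power of two $q\ge16$ such that the following holds for all sufficiently large $n$. Let $N=\lfloor n/(r\log q)\rfloor$ and $m=qN$, and choose $v_1,\dots,v_m$ independently and uniformly. With probability at least $1-2^{-n/2}$,
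\begin{equation}
\beta_l\le2^{\eps N}(\eps q)^{l/2}\qquad\text{for all }0\le l\le2N.
\end{equation}
\end{theorem}
For comparison, at $l=2N$ the square root of the number of operators is at least $(q/2)^N$.\\

\noindent\textbf{Parameters:} Given $\eps$, we fix constants in the following order.
\begin{enumerate}
\item Choose $\tau\in(0,1)$ such that $(e/(\eps x))^{x}\le2^{\eps}$ for all $0<x\le\tau$.
\item Choose an integer $r\ge256e/(\eps\tau)$.
\item Choose $\eta\in(0,1)$ such that $(e(r+1)/\eta)^{2\eta}\le2^\tau$.
\item Put $\delta=\eta/(100r)$, and take $\gamma\in(0,\delta]$ as in Theorem~\ref{thm:ad}.
\item Choose a power $q$ of $16$ so large that
\begin{equation}\label{eq:q}
q^{1/5}>\frac{4er\log q}{\eta},\qquad q^\gamma\ge2^{14},\qquad(\eps^2q)^\eta\ge2^{112r}.
\end{equation}
\end{enumerate}
From now on $n$ is large compared to all of these. We set $\kappa=\sqrt{\eps q}$ and $D=2rN$, so that $D\le m$. Then $rN\log q\le n\le2rN\log q$, and therefore
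\begin{equation}\label{eq:vol}
\Vol(m,D)\le q^{2rN}\le4^n,\qquad\Vol(m,2N)\le q^{4N}\le2^{n/4}.
\end{equation}

\subsection{Properties of random generators}
The next lemma is the only place where the randomness of the generators is used.

\begin{lemma}\label{lem:good}
With probability at least $1-2^{-n/2}$, all of the following hold.
\begin{enumerate}
\item[(a)] For every $d\le D$, the matrix $E_d=\big((-1)^{[v_S,v_T]}\big)_{|S|,|T|\le d}$ has $\|E_d\|\le2^{4\sqrt n}\sqrt{\Vol(m,d)}$.
\item[(b)] The map $S\mapsto v_S$ is injective on sets of size at most $2N$.
\item[(c)] For $1\le s\le2N$, every affine subspace of $\F_2^{2n}$ of dimension at most $n$ contains $v_S$ for at most $(2en/s)^s$ sets $S$ of size $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Throughout we use that linearly independent sets $S$ have independent uniform images $v_S$.

(a) Let $M=\Vol(m,d)\le4^n$ and $j=\lceil\sqrt n\rceil$. With indices taken cyclically,
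\begin{equation}
\Tr E_d^{2j}=\sum_{S_1,\dots,S_{2j}}(-1)^{\sum_i[v_{S_i},v_{S_{i+1}}]}.
\end{equation}
Consider a tuple whose span in $\F_2^m$ has dimension $k$. Pick a basis $T_1,\dots,T_k$ from among its entries and write $S_i=\sum_aL_{ia}T_a$, where $L$ is a $2j\times k$ matrix of rank $k$. This shows that there are at most $M^k2^{4j^2}$ such tuples.

The exponent equals $\sum_{a<b}\Omega_{ab}[v_{T_a},v_{T_b}]$, where $\Omega=L^{\mathsf T}CL$ and $C$ is the adjacency matrix of the $2j$-cycle over $\F_2$. The alternating form $C$ has rank $2j-2$. Restricting it to a subspace of codimension $2j-k$ lowers the rank by at most $2(2j-k)$. So $\Omega$ has rank $2t$ with $t\ge k-j-1$. A change of basis brings the exponent to the form $\sum_{a=1}^t[y_{2a-1},y_{2a}]$ with independent uniform $y_a$, so the expected sign is $4^{-nt}$. Hence
\begin{equation}
\E\Tr E_d^{2j}\le\sum_{k=0}^{2j}2^{4j^2}M^k4^{-n\max(0,k-j-1)}\le(2j+1)2^{4j^2}M^{j+1}.
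\end{equation}
By Markov's inequality, except with probability $2^{-n}$ we have
\begin{equation}
\|E_d\|\le2^{3n/(2j)+2j+1}\sqrt M\le2^{4\sqrt n}\sqrt M .
\end{equation}

(b) By \eqref{eq:vol}, a collision has probability at most $2^{n/2}4^{-n}$.

(c) If $2n$ independent uniform vectors span a space of dimension at most $n+1$, then $n-1$ of them lie in the span of their predecessors, and each of these spans has density at most $2^{-(n-1)}$. This has probability at most $4^n2^{-(n-1)^2}$. By \eqref{eq:vol} there are at most $2^{n^2/2}$ tuples of $2n$ sets of size at most $2N$. So with probability $1-2^{-\Omega(n^2)}$, every such tuple that is linearly independent has an image spanning more than $n+1$ dimensions.

An affine subspace of dimension at most $n$ lies in a linear subspace of dimension at most $n+1$. The $s$-sets mapped into it therefore span a subspace of $\F_2^m$ of dimension less than $2n$. That subspace projects injectively onto some set of fewer than $2n$ coordinates, so it has at most $\Vol(2n,s)\le(2en/s)^s$ elements of weight $s$.

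The total failure probability is at most $(D+1)2^{-n}+2^{-3n/2}+2^{-\Omega(n^2)}\le2^{-n/2}$.
\end{proof}

For the rest of this section we fix generators satisfying (a), (b) and (c). Property (c) and approximate duality together show that commutation signs cancel between any two functions that are not too concentrated.

\begin{lemma}\label{lem:cancel}
Let $\eta N<s\le2N$, and let $f,g$ be complex functions on the $s$-subsets of $[m]$. Then
\begin{equation}\label{eq:cancel}
\Big|\sum_{U\cap U'=\varnothing}f(U)g(U')(-1)^{[v_U,v_{U'}]}\Big|
\le4^s\Big(16\cdot2^{-\gamma n}\|f\|_1\|g\|_1+q^{s/8}\big(\|f\|_2\|g\|_1+\|f\|_1\|g\|_2\big)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Lambda(f,g)$ be the same sum without the disjointness condition, and let $R=q^{s/4}$, which is an integer. We first claim that
\begin{equation}\label{eq:flat}
|\Lambda(1_{\cU},1_{\cU'})|\le2^{-\gamma n}R^2\qquad\text{for all families of $s$-sets with }|\cU|,|\cU'|\le R.
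\end{equation}
If this fails, both families have size at least $2^{-\gamma n}R$, and by (b) their images satisfy the hypothesis of Theorem~\ref{thm:ad}. One of $V$ and $V^\perp$ has dimension at most $n$. So some affine subspace of dimension at most $n$ contains $v_U$ for at least $2^{-2\delta n}R$ sets $U$. Since $2\delta n\le(\eta N/25)\log q\le(s/25)\log q$, this number is at least $q^{s/5}$. By (c) it is at most $(4er\log q/\eta)^s$, which contradicts \eqref{eq:q}.

The non-negative functions with sum at most $1$ and entries at most $1/R$ form a polytope whose vertices are the functions $1_{\cU}/R$ with $|\cU|\le R$. So \eqref{eq:flat} gives $|\Lambda|\le2^{-\gamma n}$ on any pair of such functions.

Now write $f=f'+f''$, where $f'$ keeps the entries of modulus greater than $\|f\|_1/R$. There are at most $R$ of these, so $\|f'\|_1\le\sqrt R\|f\|_2$. Decompose $g$ in the same way. Splitting each of $f''$ and $g''$ into four non-negative parts, we find
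\begin{align}
|\Lambda(f,g)|&\le|\Lambda(f'',g'')|+|\Lambda(f',g)|+|\Lambda(f'',g')|\notag\\
&\le16\cdot2^{-\gamma n}\|f\|_1\|g\|_1+\sqrt R\big(\|f\|_2\|g\|_1+\|f\|_1\|g\|_2\big).
\end{align}
Finally, for a uniformly random $Q\subseteq[m]$ we have $1[U\cap U'=\varnothing]=4^s\,\E_Q1[U\subseteq Q]\,1[U'\cap Q=\varnothing]$. Multiplying $f$ and $g$ by these indicators does not increase their norms, which proves \eqref{eq:cancel}.
\end{proof}

\subsection{A Haagerup-type inequality}
Let $P_S=\prod_{i\in S}W_{v_i}$, with the factors in increasing order. It equals $W_{v_S}$ up to a phase, and
\begin{equation}
P_SP_T=\sigma(S,T)P_{S+T},\qquad\sigma(S,T)=(-1)^{\sum_{i\in S,\,j\in T,\,i>j}[v_i,v_j]}.
\end{equation}
The sign $\sigma$ is multiplicative in each argument, and $\sigma(S,T)\sigma(T,S)=(-1)^{[v_S,v_T]}$.

The operators $P_S$ are linearly dependent, so we keep track of coefficients formally. A \emph{polynomial} is a vector $\xi=\sum_S\xi(S)e_S$ in the Hilbert space with orthonormal basis $(e_S)_{S\subseteq[m]}$. Its degree is the largest $|S|$ in its support. We multiply polynomials by the rule $e_Se_T=\sigma(S,T)e_{S+T}$ and put $P(\xi)=\sum_S\xi(S)P_S$. Thus $P(\xi\zeta)=P(\xi)P(\zeta)$. By Fact~\ref{fact:theta} and (a), every $\xi$ of degree at most $d$, where $1\le d\le D$, satisfies
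\begin{equation}\label{eq:theta}
\|P(\xi)\|^2\le2^{4\sqrt n+1}\Big(\frac{eqN}{d}\Big)^{d/2}\|\xi\|_2^2 .
\end{equation}
The base $eqN/d$ decreases as $d$ grows. Applying \eqref{eq:theta} to a power of a polynomial is therefore profitable, provided that we can control the $\ell_2$ norm of the power. We will do this for the following class of polynomials.

\begin{definition}
A matrix $A$ whose rows are indexed by the $j$-subsets of $[m]$, and whose columns are indexed by any finite set, is \emph{spread} if
\begin{equation}
\sum_{X\supseteq U}\sum_Z|A(X,Z)|^2\le\kappa^{-|U|}\qquad\text{for every }U\subseteq[m].
\end{equation}
A polynomial supported on $j$-sets is spread if it is spread as a one-column matrix.
\end{definition}
Taking $U=\varnothing$ shows that $\|A\|_2\le1$. Next, let $F$ be a matrix with rows indexed by $j$-sets and columns indexed by sets of size at most $D$. We define its \emph{merge} to be the polynomial
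\begin{equation}
J_j(F)=\sum_{X\cap Y=\varnothing}\sigma(X,Y)F(X,Y)\,e_{X\cup Y}.
\end{equation}

\begin{lemma}\label{lem:merge}
Let $j\le2N$, and let $A$ be spread with rows indexed by $j$-sets. Let $B$ be any matrix, with columns indexed by sets of size at most $D$, for which $AB$ is defined. Then
\begin{equation}
\|J_j(AB)\|_2^2\le2^{\tau N}\|AB\|_2^2+2^{-D}\|B\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $F=AB$. Then $\|J_j(F)\|_2^2$ is the sum of
\begin{equation}\label{eq:term}
\sigma(X,Y)\,\sigma(X',Y')\,F(X,Y)\,\overline{F(X',Y')}
\end{equation}
over disjoint pairs $(X,Y)$ and $(X',Y')$ with the same union. Each such configuration can be written uniquely as
\begin{equation}
X=X_0\cup U,\qquad Y=Y_0\cup U',\qquad X'=X_0\cup U',\qquad Y'=Y_0\cup U,
\end{equation}
where $X_0,Y_0,U,U'$ are pairwise disjoint and $|U|=|U'|$. Let $\Sigma_s$ be the contribution of the terms with $|U|=s$.

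\emph{Small exchanges.} In $\Sigma_s$, each pair $(X,Y)$ has at most $\binom js\binom Ds$ partners $(X',Y')$, and the relation is symmetric. So $|\Sigma_s|\le\binom js\binom Ds\|F\|_2^2$. By the choice of $\eta$,
\begin{equation}
\sum_{s\le\eta N}|\Sigma_s|\le\Vol(2N+D,2\eta N)\,\|F\|_2^2\le2^{\tau N}\|F\|_2^2 .
\end{equation}

\emph{Large exchanges.} Let $s>\eta N$. By multiplicativity, the sign in \eqref{eq:term} equals
\begin{equation}
\omega(U)\,\omega(U')\,(-1)^{[v_U,v_{U'}]},\qquad\text{where }\omega(U)=\sigma(X_0,U)\sigma(U,Y_0).
\end{equation}
Expand the two copies of $F=AB$, with inner indices $Z$ and $Z'$. For $t=(X_0,Y_0,Z,Z')$ define
\begin{align}
f_t(U)&=\omega(U)\,A(X_0\cup U,Z)\,\overline{B(Z',Y_0\cup U)},\\
g_t(U')&=\omega(U')\,\overline{A(X_0\cup U',Z')}\,B(Z,Y_0\cup U')
\end{align}
on $s$-sets disjoint from $X_0\cup Y_0$, and let both functions be zero elsewhere. Then
\begin{equation}
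\Sigma_s=\sum_t\ \sum_{U\cap U'=\varnothing}f_t(U)g_t(U')(-1)^{[v_U,v_{U'}]}.
\end{equation}
We need two estimates. Applying Cauchy--Schwarz to the sum over $U$, and then summing over $(X_0,Z)$ and $(Y_0,Z')$ separately, gives
\begin{equation}
\sum_t\|f_t\|_1^2\le\binom js\|A\|_2^2\cdot\binom Ds\|B\|_2^2\le4^D\|B\|_2^2 .
\end{equation}
Since $A$ is spread, we also have
\begin{equation}
\sum_t\|f_t\|_2^2\le\sum_{|U|=s}\Big(\sum_{X\supseteq U,\,Z}|A(X,Z)|^2\Big)\Big(\sum_{Y\supseteq U,\,Z'}|B(Z',Y)|^2\Big)\le\kappa^{-s}2^D\|B\|_2^2 .
\end{equation}
The same two bounds hold for $g_t$. Apply Lemma~\ref{lem:cancel} for each $t$, followed by Cauchy--Schwarz over $t$. Using $q^{s/8}\kappa^{-s/2}=(\eps^2q)^{-s/8}$ and $s\le D$, we obtain
\begin{equation}
|\Sigma_s|\le16^D\Big(16\,q^{-\gamma rN}+2(\eps^2q)^{-\eta N/8}\Big)\|B\|_2^2\le18\cdot2^{-3D}\|B\|_2^2,
\end{equation}
where the last step is \eqref{eq:q}. There are at most $2N$ values of $s$, so the large exchanges contribute at most $2^{-D}\|B\|_2^2$ in total.
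\end{proof}

Multiplying by a polynomial first removes some generators and then inserts others. Lemma~\ref{lem:merge} controls the insertion directly, and it controls the removal by duality.

\begin{proposition}\label{prop:haagerup}
Let $\tau N\le l\le2N$, and let $a$ be a spread polynomial supported on $l$-sets. Every polynomial $\xi$ of degree at most $D$ satisfies
\begin{equation}
\|a\xi\|_2\le4^l\|\xi\|_2 .
\end{equation}
\end{proposition}
What matters here is that the base $4$ does not depend on $r$.
\begin{proof}
For $0\le i\le l$, define matrices $A_i$ and $B_i$, indexed by sets with $|X|=l-i$, $|Z|=i$ and $|Y|\le D$, by
\begin{align}
A_i(X,Z)&=2^{-l/2}\,\sigma(X,Z)\sigma(Z,Z)\,a(X\cup Z)\,1[X\cap Z=\varnothing],\\
B_i(Z,Y)&=\sigma(Z,Y)\,\xi(Z\cup Y)\,1[Z\cap Y=\varnothing].
\end{align}
In a product $e_Se_T$, put $Z=S\cap T$, $X=S\setminus T$ and $Y=T\setminus S$. The sign factors as $\sigma(S,T)=\sigma(X,Z)\sigma(Z,Z)\sigma(Z,Y)\sigma(X,Y)$, and so
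\begin{equation}\label{eq:product}
a\xi=2^{l/2}\sum_{i=0}^lJ_{l-i}(A_iB_i).
\end{equation}
An $l$-set can be split as $X\cup Z$ in at most $2^l$ ways, so both $A_i$ and $A_i^\dagger$ are spread. Also $\|B_i\|_2^2\le2^D\|\xi\|_2^2$, and $B_i$ is the image of $\xi$ under the adjoint of $J_i$.

Let $F=A_iB_i$. We apply Lemma~\ref{lem:merge} to the product $A_i^\dagger F$, using $\|A_i^\dagger F\|_2\le\|F\|_2$ and $2^{\tau N}\le2^l$. This gives
\begin{equation}
\|F\|_2^2=\langle A_i^\dagger F,B_i\rangle=\langle J_i(A_i^\dagger F),\xi\rangle\le\sqrt{2^l+1}\,\|F\|_2\|\xi\|_2 .
\end{equation}
Hence $\|F\|_2^2\le(2^l+1)\|\xi\|_2^2$. A second application of Lemma~\ref{lem:merge}, now to $A_iB_i$, yields
\begin{equation}
\|J_{l-i}(A_iB_i)\|_2^2\le\big(2^l(2^l+1)+1\big)\|\xi\|_2^2\le2\cdot4^l\|\xi\|_2^2 .
\end{equation}
By \eqref{eq:product} we get $\|a\xi\|_2^2\le2(l+1)^28^l\|\xi\|_2^2$. This is at most $16^l\|\xi\|_2^2$, because $l\ge\tau N\ge7$.
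\end{proof}

\subsection{Proof of the uncertainty relation}
It remains to reduce to spread polynomials. At the worst degree, the optimizer turns out to be spread automatically.

\begin{proof}[Proof of Theorem~\ref{thm:ur}]
Choose $l\in\{0,\dots,2N\}$ that maximizes $\beta_l\kappa^{-l}$. We must show that this maximum is at most $2^{\eps N}$. This is clear if $l=0$, since $\beta_0=1$.

Otherwise let $\phi,\psi$ attain $\beta_l$, and put $a(S)=\overline{\mel{\phi}{P_S}{\psi}}/\sqrt{\beta_l}$ for $|S|=l$. Then $\|a\|_2=1$ and $\|P(a)\|^2\ge\beta_l$.

\emph{Case 1: $l<\tau N$.} By \eqref{eq:theta} and the choice of $\tau$,
\begin{equation}
\beta_l\kappa^{-l}\le2^{4\sqrt n+1}\Big(\frac{eN}{\eps l}\Big)^{l/2}\le2^{4\sqrt n+1+\eps N/2}\le2^{\eps N},
\end{equation}
where the last step holds because $N=\Theta(n)$.

\emph{Case 2: $l\ge\tau N$.} For $U\subseteq S$ we have $P_S=\pm P_UP_{S\setminus U}$, and $P_U^\dagger\ket\phi$ is a unit vector. So for $|U|\le l$, the maximality of $l$ gives
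\begin{equation}
\sum_{S\supseteq U}|a(S)|^2\le\frac{\beta_{l-|U|}}{\beta_l}\le\kappa^{-|U|}.
\end{equation}
Thus $a$ is spread. Since $P_S^\dagger=\pm P_S$, we can write $P(a)^\dagger=P(a^*)$ with $|a^*(S)|=|a(S)|$, and $a^*$ is spread as well.

Let $\xi=\cdots a\,a^*a$ be the alternating product with $r$ factors. Its degree is at most $rl\le D$. Applying Proposition~\ref{prop:haagerup} $r$ times, starting from $e_\varnothing$, gives $\|\xi\|_2^2\le16^{rl}$. The singular value decomposition of $P(a)$ shows that $\|P(\xi)\|=\|P(a)\|^r$. So by \eqref{eq:theta},
\begin{equation}
\beta_l^{\,r}\le\|P(\xi)\|^2\le2^{4\sqrt n+1}\Big(\frac{256\,eqN}{rl}\Big)^{rl/2}\le2^{4\sqrt n+1}(\eps q)^{rl/2},
\end{equation}
where we used $l\ge\tau N$ and the choice of $r$. Taking $r$-th roots gives $\beta_l\kappa^{-l}\le2^{4\sqrt n+1}\le2^{\eps N}$.
\end{proof}

\noindent\textbf{Remark:} The theta function itself does not give this bound. Let $\Gamma$ be the anti-commutation graph of the operators $W_{v_S}$ with $|S|=2N$. The matrix $2I-E_{2N}$ equals $1$ on the diagonal and on all anti-commuting pairs, so $\vartheta(\overline\Gamma)\le2+\|E_{2N}\|$. Lov\'asz's inequality $\vartheta(\Gamma)\vartheta(\overline\Gamma)\ge\binom m{2N}$ \cite{Lov} and property (a) then give $\vartheta(\Gamma)\ge2^{-O(\sqrt n)}(q/2)^N$.

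\section{Extensive superadditivity}
We now turn the uncertainty relation into the channels promised in the introduction. Apply Theorem~\ref{thm:ur} with $\eps=1/100$, and fix generators that satisfy its conclusion. Relabel them as $v_{i,a}$ with $i\in[N]$ and $a\in[q]$. Our channel acts in $N$ rounds, and in round $i$ it applies one of $W_{v_{i,1}},\dots,W_{v_{i,q}}$ uniformly at random. That is,
\begin{equation}
\cN(\rho)=q^{-N}\sum_{\mathbf a\in[q]^N}W_{x_{\mathbf a}}\rho W_{x_{\mathbf a}},\qquad x_{\mathbf a}=\sum_{i=1}^Nv_{i,a_i}.
\end{equation}
It uses $k=N\log q\le n/16$ random bits. The next lemma says that almost all of these show up in the output entropy of a single copy, while two copies can hide one bit per round.

\begin{lemma}\label{lem:channel}
Every input $\rho$ satisfies $\Tr\cN(\rho)^2\le2^{-k+N/50}$. The state $(\cN\otimes\cN)(\Phi)$ has rank at most $2^{2k-N}$.
\end{lemma}
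\begin{proof}
If $\mathbf a$ and $\mathbf b$ differ in $t$ positions, then $x_{\mathbf a}+x_{\mathbf b}=v_S$, where $S$ consists of the $2t$ labels $(i,a_i)$ and $(i,b_i)$ at those positions. Each such $S$ arises from exactly $2^tq^{N-t}$ pairs $(\mathbf a,\mathbf b)$. For a pure input $\psi$ we therefore have
\begin{equation}
\Tr\cN(\psi)^2=q^{-2N}\sum_{\mathbf a,\mathbf b}\big|\mel{\psi}{W_{x_{\mathbf a}+x_{\mathbf b}}}{\psi}\big|^2
\le q^{-N}\sum_{t=0}^N\Big(\frac2q\Big)^t\beta_{2t}
\le2^{-k+\eps N}\sum_{t\ge0}(2\eps)^t .
\end{equation}
This is at most $2^{-k+N/50}$. Purity is convex, so the bound extends to mixed inputs.

In each round, $S$ contains either no label or an unordered pair of labels. So $x_{\mathbf a}+x_{\mathbf b}$ takes at most $\big(1+\binom q2\big)^N\le(q^2/2)^N$ values. The second claim now follows from Fact~\ref{fact:bell}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
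For $p\in[0,2]$ we have $H_2\le H_p\le H_0$, so Lemma~\ref{lem:channel} gives
\begin{equation}
H_p^{\min}(\cN)\ge k-\frac N{50},\qquad H_p^{\min}(\cN\otimes\cN)\le2k-N.
\end{equation}
The gap is at least $0.96N$, which is at least $cn$ for $c=1/(4r\log q)$. Both $\cN$ and $\cN\otimes\cN$ are Pauli channels, so Fact~\ref{fact:chi} turns the case $p=1$ into the statement about $\chi$.
\end{proof}

For Theorem~\ref{thm:sep} we pass to the complementary channel, whose outputs fall short of maximal entropy by at most $N/50$ bits. We remove this deficit with small-bias Pauli noise, as in \cite{AS}, and then apply the covariant extension of \cite{Shor}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
The isometry $K\ket\psi=q^{-N/2}\sum_{\mathbf a}W_{x_{\mathbf a}}\ket\psi\otimes\ket{\mathbf a}$ is a dilation of $\cN$. Let $\cN^c$ apply $K$ and keep only the second register, which has $k$ qubits. The two marginals of a pure state have the same non-zero spectrum. Hence, using convexity again for mixed inputs, both bounds of Lemma~\ref{lem:channel} hold for $\cN^c$.

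By \cite{AGHP}, for every $\lambda\in(0,1)$ there is a multiset $Y\subseteq\F_2^{2k}$ of size $O(k^2/\lambda^2)$ such that $|\E_{y\in Y}(-1)^{[x,y]}|\le\lambda$ for all $x\neq0$. It can be sampled in time $\mathrm{poly}(k,\log(1/\lambda))$. Take $\lambda=2^{-N/20}$, so that $|Y|\le2^{N/8}$, and let $\mathcal R(\omega)=\E_{y\in Y}W_y\omega W_y$.

The channel $\mathcal R$ multiplies each $W_x$ with $x\ne0$ by a scalar of modulus at most $\lambda$. Since $2^k\Tr\omega^2=\sum_x\Tr(\omega W_x)^2$, the composition $\mathcal T=\mathcal R\circ\cN^c$ satisfies
\begin{equation}
2^k\Tr\mathcal T(\rho)^2\le1+2^{-N/10}\,2^{N/50}\qquad\text{for all }\rho.
\end{equation}
It follows that $H^{\min}(\mathcal T)\ge k-2^{-N/16}$. On the other hand, $(\mathcal T\otimes\mathcal T)(\Phi)$ has rank at most $|Y|^22^{2k-N}\le2^{2k-3N/4}$.

Let $\cM$ act on $2k+n$ qubits as follows. It measures the first $2k$ qubits to obtain $z\in\F_2^{2k}$, applies $\mathcal T$ to the rest, and conjugates the result by $W_z$. By concavity, every output has entropy at least $H^{\min}(\mathcal T)$, so $\chi(\cM)\le2^{-N/16}$.

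For two uses, send $\Phi$ together with a uniformly random pair $(z,z')$. The average output is maximally mixed, and each individual output has entropy at most $2k-3N/4$. So $\chi(\cM\otimes\cM)\ge3N/4$.

The isometry $K$ consists of $k$ Hadamard gates and $qN$ Weyl operators, each controlled on $\log q$ qubits, so $\cM$ has polynomial circuit size. It has at most $2n$ input qubits, and replacing $n$ by $\lfloor n/2\rfloor$ gives the statement.
\end{proof}

We end with two further consequences. The first concerns the entanglement of formation $E_F(\omega)$, the least average entanglement entropy in a decomposition of $\omega$ into pure states. Since the entanglement cost is at most $E_F(\omega\otimes\omega)/2$, it can fall extensively below $E_F(\omega)$.

\begin{corollary}
There are bipartite states $\omega$ on $O(n)$ qubits with $E_F(\omega\otimes\omega)\le2E_F(\omega)-\Omega(n)$.
\end{corollary}
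\begin{proof}
Following \cite{MSW}, take $\omega=2^{-n}KK^\dagger$. Every unit vector in its support has the form $K\ket\psi$, so $E_F(\omega)\ge k-N/50$. The state $\omega\otimes\omega$ is the uniform mixture of the vectors $(KW_z\otimes K)\ket\Phi$, and each of these has entanglement entropy at most $2k-N$.
\end{proof}

The second shows that the rounds are not essential: independent errors already give an extensive gap.

\begin{corollary}
Let $\cN'$ apply each of $W_{v_1},\dots,W_{v_m}$ independently with probability $\theta=1/(2q)$. Then $\chi(\cN'\otimes\cN')\ge2\chi(\cN')+\Omega(n)$.
\end{corollary}
\begin{proof}
Let $\cN_j$ be $\cN'$ conditioned on exactly $j\le N$ errors. A set of size $2t$ is the symmetric difference of $\binom{2t}t\binom{m-2t}{j-t}\le(4/q)^t\binom mj$ ordered pairs of $j$-sets. As in Lemma~\ref{lem:channel}, this gives $\Tr\cN_j(\rho)^2\le2^{\eps N+1}/\binom mj$.

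The number of errors has mean $N/2$ and entropy $O(\log n)$, and it exceeds $N$ with probability $e^{-\Omega(N)}$. Writing $h$ for the binary entropy, concavity yields
\begin{equation}
H^{\min}(\cN')\ge m\,h(\theta)-\eps N-O(\log n).
\end{equation}
Two independent error bits differ with probability $2\theta(1-\theta)$, and in that case their sum hides one full bit. So by Fact~\ref{fact:bell},
\begin{equation}
H^{\min}(\cN'\otimes\cN')\le m\big(2h(\theta)-2\theta(1-\theta)\big)=2m\,h(\theta)-(1-\theta)N.
\end{equation}
The claim follows from Fact~\ref{fact:chi}.
\end{proof}

\begin{thebibliography}{GGMT25}
\small
\bibitem[AGHP92]{AGHP} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures \& Algorithms} 3, 1992.
\bibitem[ALWZ21]{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics} 194, 2021.
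\bibitem[AS04]{AS} A.~Ambainis and A.~Smith. Small pseudo-random families of matrices: derandomizing approximate quantum encryption. \emph{RANDOM}, 2004.
\bibitem[BCN16]{BCN} S.~Belinschi, B.~Collins and I.~Nechita. Almost one bit violation for the additivity of the minimum output entropy. \emph{Commun. Math. Phys.} 341, 2016.
\bibitem[BDH24]{BDH} Z.~Bao, P.~van Dordrecht and J.~Helsen. Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation. arXiv:2410.21811.
\bibitem[BLZ11]{BLZ} E.~Ben-Sasson, S.~Lovett and N.~Zewi. An additive combinatorics approach to the log-rank conjecture in communication complexity. arXiv:1111.5884.
\bibitem[Bou05]{Bou} J.~Bourgain. More on the sum-product phenomenon in prime fields and its applications. \emph{Int. J. Number Theory} 1, 2005.
\bibitem[BZ11]{BZ} E.~Ben-Sasson and N.~Zewi. From affine to two-source extractors via approximate duality. \emph{STOC}, 2011.
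\bibitem[CY22]{CY} B.~Collins and S.-G.~Youn. Additivity violation of the regularized minimum output entropy. \emph{Documenta Mathematica} 27, 2022.
\bibitem[GGMT25]{GGMT} W.~T.~Gowers, B.~Green, F.~Manners and T.~Tao. On a conjecture of Marton. \emph{Annals of Mathematics} 201, 2025.
\bibitem[GHG22]{GHG} C.~de Gois, K.~Hansenne and O.~G\"uhne. Uncertainty relations from graph theory. arXiv:2207.02197.
\bibitem[Haa79]{Haa} U.~Haagerup. An example of a non nuclear $C^*$-algebra, which has the metric approximation property. \emph{Invent. Math.} 50, 1979.
\bibitem[Has09]{Has} M.~B.~Hastings. Superadditivity of communication capacity using entangled inputs. \emph{Nature Physics} 5, 2009.
\bibitem[HO22]{HO} M.~B.~Hastings and R.~O'Donnell. Optimizing strongly interacting fermionic Hamiltonians. \emph{STOC}, 2022.
\bibitem[Hol98]{Hol} A.~S.~Holevo. The capacity of the quantum channel with general signal states. \emph{IEEE Trans. Inf. Theory} 44, 1998.
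\bibitem[HP20]{HP} P.~Hayden and G.~Penington. Black hole microstates vs.\ the additivity conjectures. arXiv:2012.07861.
\bibitem[HW08]{HW} P.~Hayden and A.~Winter. Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. \emph{Commun. Math. Phys.} 284, 2008.
\bibitem[Lov79]{Lov} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inf. Theory} 25, 1979.
\bibitem[MSW04]{MSW} K.~Matsumoto, T.~Shimono and A.~Winter. Remarks on additivity of the Holevo channel capacity and of the entanglement of formation. \emph{Commun. Math. Phys.} 246, 2004.
\bibitem[SG26]{SG} L.~Shou and A.~V.~Gorshkov. A constructive violation of additivity of minimum output von Neumann entropy. arXiv:2609.23946.
\bibitem[Sho04]{Shor} P.~W.~Shor. Equivalence of additivity questions in quantum information theory. \emph{Commun. Math. Phys.} 246, 2004.
\bibitem[Spe92]{Spe} R.~Speicher. A non-commutative central limit theorem. \emph{Math. Z.} 209, 1992.
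\bibitem[SW97]{SW} B.~Schumacher and M.~D.~Westmoreland. Sending classical information via noisy quantum channels. \emph{Phys. Rev. A} 56, 1997.
\bibitem[TV06]{TV} T.~Tao and V.~Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem[Wan26]{Wang} J.~Wang. Unbounded Holevo additivity gaps in finite dimensions. arXiv:2609.18222.
\bibitem[ZZCW26]{ZZCW} G.~Zhen, C.~Zhu, R.~Chen and X.~Wang. Almost one bit violation of minimum-output R\'enyi entropy additivity simultaneously at all orders. arXiv:2609.18747.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:ad}}\label{app:ad}
The argument is that of \cite{BZ,BLZ}, written for measures instead of sets. We use the Balog--Szemer\'edi--Gowers theorem \cite{TV} and the PFR theorem \cite{GGMT} in the following combined form. All constants hidden in $O(1)$ are absolute.

\begin{fact}\label{fact:pfr}
Let $L\ge2$, and let $G\subseteq\F_2^{2n}$ be non-empty with $\|1_G*1_G\|_2^2\ge|G|^3/L$. Then there is a subspace $V$ with $|V|\le|G|$, one of whose cosets contains at least $L^{-O(1)}|G|$ points of $G$.
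\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:ad}]
Let $w(x)=\big(\E_{b\in B}(-1)^{[x,b]}\big)^2\in[0,1]$. For any distribution $\nu$, Cauchy--Schwarz gives
\begin{equation}\label{eq:square}
\E_{\nu*\nu}w=\E_{b,b'\in B}\Big(\E_{x\sim\nu}(-1)^{[x,b+b']}\Big)^2\ge\Big(\E_\nu w\Big)^2 .
\end{equation}
Put $\theta_0=2^{-2\gamma n-1}$ and $\theta_{j+1}=\theta_j^2/2$. Let $\mu$ be uniform on $A$, so that $\E_\mu w\ge2\theta_0$. Let $\nu_0$ be $\mu$ conditioned on $w\ge\theta_0$, and let $\nu_{j+1}$ be $\nu_j*\nu_j$ conditioned on $w\ge\theta_{j+1}$. By \eqref{eq:square} and $w\le1$, these events have probability at least $\theta_0$ and $\theta_{j+1}$ respectively. Hence, pointwise,
\begin{equation}\label{eq:dom}
\nu_0\le\mu/\theta_0,\qquad\nu_{j+1}\le(\nu_j*\nu_j)/\theta_{j+1}.
\end{equation}

Fix an integer $t$ and let $L=2^{n/t}/\theta_t$. Since $2^{-n}\le\|\nu_j\|_2\le1$ for all $j$, there is some $j<t$ with $\|\nu_{j+1}\|_2\ge2^{-n/t}\|\nu_j\|_2$. Write $\nu=\nu_j$ and $p=\|\nu\|_2^2$. Then \eqref{eq:dom} gives $\|\nu*\nu\|_2\ge\sqrt p/L$. Define
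\begin{equation}
G=\Big\{x:\ \frac p{64L^2}\le\nu(x)\le8Lp\Big\},\qquad\nu'=\nu1_G .
\end{equation}
The part of $\nu$ above this range has $\ell_1$ norm at most $1/(8L)$, and the part below it has $\ell_2$ norm at most $\sqrt p/(8L)$. By Young's inequality, $\|(\nu-\nu')*(\nu+\nu')\|_2\le\sqrt p/(2L)$, and so $\|\nu'*\nu'\|_2\ge\sqrt p/(2L)$. It follows that
\begin{equation}
|G|^3\ge\|1_G*1_G\|_2^2\ge2^{-14}L^{-6}p^{-3},\qquad\text{while}\qquad|G|\le64L^2/p .
\end{equation}
So $|G|\ge L^{-O(1)}/p$, and Fact~\ref{fact:pfr} provides a subspace $V$ with $|V|\le|G|$ and a coset with $|G\cap(V+z)|\ge L^{-O(1)}|G|$.

We first treat $A$. The bounds above give $\nu(V+z)\ge L^{-O(1)}$. Convolution cannot increase the largest mass of a coset of $V$. So by \eqref{eq:dom}, some coset has $\mu$-mass at least $\theta_0\cdots\theta_j\,L^{-O(1)}$. This is again $L^{-O(1)}$, because $\theta_0\cdots\theta_j\ge\theta_j^2\ge L^{-2}$.

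For $B$ we use that $w\ge\theta_j\ge1/L$ on $G$, which gives
\begin{equation}
L^{-O(1)}\le\E_{x\in V+z}w(x)\le\PP_{b,b'\in B}\big[b+b'\in V^\perp\big].
\end{equation}
So some coset of $V^\perp$ contains a fraction $L^{-O(1)}$ of $B$.

Finally, $\log L\le n/t+2^{t+1}(\gamma n+1)$. Choosing first $t$ large and then $\gamma$ small, both in terms of $\delta$, makes the two fractions at least $2^{-\delta n}$ for all large $n$.
\end{proof}

\end{document}
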